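# Early stopping at the first increase: Average-case optimality for general kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest way to stop gradient descent is to monitor an estimate of the risk and halt when it first goes up. Risk curves can have several local minima, and in the worst case this rule stops far too soon. We show that for typical regression functions it is nearly optimal. Under a Gaussian process prior, every local minimum of the risk is within a factor of about $5/4$ of the Bayes risk, for every kernel, design and test distribution. Stopping at the first increase of Stein's unbiased risk estimate attains the same factor. It also satisfies an oracle inequality with remainder $\sigma^2/n$, for every kernel and every signal obeying a discrete Picard condition. After a suitably scaled random initialization, it attains the critical rate of Raskutti, Wainwright and Yu uniformly over the Hilbert ball. Finally, under a mild spectral condition, we prove the factor $5/4$ for the hold-out rule with random design.

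## 1 Introduction

Early stopping saves computation only if the decision to stop can be made without looking at later iterates. For kernel regression, Bühlmann and Yu [6] showed that a suitable iterate of gradient descent is minimax optimal. Raskutti, Wainwright and Yu [15] gave a computable stopping time that achieves this when the regression function lies in a known Hilbert ball. They compared it with two generic rules, which halt at the first increase of the hold-out error or of Stein's unbiased risk estimate (SURE). They asked whether these rules can be proved optimal for general kernels [15, Section 3.3].

Rules of this type are standard in practice [14], but most of the theory concerns other procedures. The *global* minimizer of SURE satisfies an oracle inequality [12], at the cost of computing the whole path. The discrepancy principle is sequential, but its oracle inequalities have a remainder of order $\sigma^2/\sqrt n$ [4, 5, 8, 11], which exceeds the minimax risk of the usual kernel classes. The obstacle to analyzing a first-increase rule is that risk curves need not be U-shaped [10, 18].

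We show that for typical functions the extra local minima do little harm, whatever the spectrum. Theorem 1 establishes this for the expected risk under a Gaussian process prior. Theorem 2 treats the data-dependent SURE rule, for every kernel matrix and for both random and deterministic signals. Theorem 3 treats the hold-out rule with random design.

As literally posed, the question of [15] has a negative answer (Section 2.3). Random initialization, however, turns our average-case results into guarantees for every function in the Hilbert space. In particular, it gives a positive answer for the SURE rule with no condition on the eigenvalues (Corollary 1).

## 2 Background and problem formulation

### 2.1 Kernel regression and gradient updates

We observe $y_i=f^*(x_i)+w_i$ for $i=1,\dots,n$, with independent noise $w_i\sim N(0,\sigma^2)$. Let $k$ be a measurable kernel with $k(x,x)\le1$ and separable Hilbert space $\mathcal H$. Absorbing a constant step size into $k$, gradient descent takes the form
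$$f_{t+1}=f_t+\frac1n\sum_{i=1}^n\big(y_i-f_t(x_i)\big)k(\cdot,x_i).$$
We take $f_0=0$ unless stated otherwise, and write $\|f\|_n^2=\frac1n\sum_if(x_i)^2$.

The matrix $K=[k(x_i,x_j)/n]$, assumed non-zero, has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, orthonormal eigenvectors $\varphi_j$, and trace at most one. Set
$$\theta_j=\langle\varphi_j,f^*(x_1^n)\rangle/\sigma,\qquad Y_j=\langle\varphi_j,y\rangle/\sigma=\theta_j+\xi_j,\qquad S_{tj}=(1-\lambda_j)^t .$$
The $\xi_j$ are independent standard normal variables, and the normalized error is
$$\mathcal L_t:=\frac n{\sigma^2}\|f_t-f^*\|_n^2=\sum_j(\xi_j-S_{tj}Y_j)^2 .$$

We write $\mathrm{GP}(\kappa)$ for the centered Gaussian process with covariance $\kappa^2k$, and put $\rho=n\kappa^2/\sigma^2$. We always assume $\rho\ge1$. Under this prior, the Bayes estimator is kernel ridge regression with inverse penalty $\rho$. Its risk in squared $L^2(Q)$ norm, given the design, is denoted by $\mathcal B_Q$.

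### 2.2 Stopping at the first increase

Given a criterion $C_t$, the first-increase rule returns $f_\tau$, where
$$\tau=\min\{t\ge0:\ C_{t+1}\ge C_t\}.$$
If there is no such $t$, it returns the limit of the iterates. Apart from ties and a shift of the index by one, this is the definition in [15].

The rule $\tau_{\rm HO}$ uses the mean squared error on an independent validation sample. The rule $\tau_{\rm SU}$ uses
$$C_t=\|y-f_t\|_n^2+\frac{2\sigma^2}n\operatorname{tr}\big(I-(I-K)^t\big).$$
After rescaling and dropping a constant, this criterion becomes $U_t=\sum_j(S_{tj}^2Y_j^2-2S_{tj})$, with increments
$$U_{t+1}-U_t=\sum_j\lambda_j\big[2S_{tj}-(2-\lambda_j)S_{tj}^2Y_j^2\big].\tag{1}$$

### 2.3 Premature stopping

Suppose that $K$ has an eigenvalue $\lambda>0$ with $\lambda^2\le\sigma^2\operatorname{tr}(K^2)/(4n)$. Let $f^*$ be the corresponding eigenfunction with unit Hilbert norm, so that $\|f^*\|_n^2=\lambda$. Then
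$$\mathbb E\sum_j\lambda_j(2-\lambda_j)Y_j^2\le2\operatorname{tr}K-\tfrac12\operatorname{tr}(K^2).$$
By (1) and Markov's inequality, $\tau_{\rm SU}=0$ with probability at least $\operatorname{tr}(K^2)/(4\operatorname{tr}K)$. For Sobolev kernels, the worst-case risk is therefore at least of order $\sigma/\sqrt n$.

This function has high-frequency content and nothing at lower frequencies. We exclude such behavior by a version of Hansen's discrete Picard condition [9].

**Definition 1.** The target is *$L$-Picard*, for $L\ge1$, if the $\theta_j$ are independent Gaussian variables, independent of the noise, whose second moments $s_j=\mathbb E\theta_j^2$ satisfy
$$\frac{s_j}{\lambda_j}\le L\,\frac{s_i}{\lambda_i}\qquad\text{whenever }i<j\text{ and }s_j\ge1 .$$
The means are arbitrary and the variances may vanish, so deterministic targets are included.

In words, a component above the noise level cannot have a much larger Hilbert-space coefficient than the components before it. A draw from $\mathrm{GP}(\kappa)$ is $1$-Picard, since $s_j=\rho\lambda_j$.

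## 3 Main results and their consequences

### 3.1 Local minima and general error bounds

Our first result bounds the risk in terms of its current slope.

**Theorem 1.** *Fix any kernel, design and test distribution $Q$. Let $f^*\sim\mathrm{GP}(\kappa)$ and $R_t=\mathbb E\|f_t-f^*\|^2_{L^2(Q)}$. Then $R_t$ is non-decreasing for $t\ge\rho$, and for all $t\le\lceil\rho\rceil$,*
$$R_t\le\Big(\frac54+\frac{16}\rho\Big)\mathcal B_Q+\frac{(\rho-t)_+}4\,(R_t-R_{t+1}).\tag{2}$$
*Consequently, $R_t\le(\frac54+\frac{16}\rho)\mathcal B_Q$ at the first local minimum, and at every $t$ with $R_{t-1}>R_t\le R_{t+1}$.*

Ali, Kolter and Tibshirani [1] proved a factor $1.22$ for gradient flow at its *optimal* time. Theorem 1 gives nearly the same factor at every local minimum.

The next result concerns the observed curve, which can also rise by chance.

**Theorem 2 (SURE rule).** *Let $\tau=\tau_{\rm SU}$. The following hold for every kernel and every design.*

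*(a) If the target is $L$-Picard, then for a universal constant $C$,*
$$\mathbb E\|f_\tau-f^*\|_n^2\le C\Big(L\,\inf_{t\ge0}\mathbb E\|f_t-f^*\|_n^2+\frac{\sigma^2}n\Big).$$

*(b) If $f^*\sim\mathrm{GP}(\kappa)$, then for every $\delta>0$,*
$$\mathbb E\|f_\tau-f^*\|_n^2\le\Big(\frac54+\delta\Big)\mathcal B_{\mathbb P_n}+C_\delta\,\frac{\sigma^2\log^2(2+\rho)}n,$$
*where $\mathbb P_n$ is the empirical design measure and $C_\delta$ depends only on $\delta$.*

**Remarks.** The rule uses neither $L$, $\kappa$, nor the norm or smoothness of $f^*$. It has no burn-in or emergency stop, and it computes only one iterate beyond the one it returns. The power of $\lambda_j$ in Definition 1 cannot be lowered:

**Proposition 1.** *Let $0<\gamma<1$. Over rank-two kernel matrices and deterministic targets with $s_1/\lambda_1^\gamma=s_2/\lambda_2^\gamma$, the ratio $\mathbb E\mathcal L_{\tau_{\rm SU}}/(1+\inf_t\mathbb E\mathcal L_t)$ is unbounded.*

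We now let the $x_i$ be i.i.d. from $\mathbb P$, and write $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm. Let $\mu_j$ be the population eigenvalues of $k$. We assume that for some $\Lambda>1$,
$$m(t):=\#\Big\{j:\frac1{\Lambda t}\le\mu_j\le\frac1t\Big\}\quad\text{satisfies}\quad\frac{m(t)}{\log^5t}\to\infty .\tag{3}$$
This holds whenever $\mu_j\asymp j^{-2\nu}$. Nothing is assumed about the eigenfunctions.

**Theorem 3 (Hold-out rule).** *Fix $k,\mathbb P,\kappa,\sigma$, and assume (3). Let $f^*\sim\mathrm{GP}(\kappa)$. Use $\lceil\alpha n\rceil$ validation points for a fixed $\alpha>0$, and set $\tau=\min\{\tau_{\rm HO},T_n\}$ with $T_n=\lceil n\log n\rceil$. For every $\delta>0$, with probability tending to one,*
$$\|f_\tau-f^*\|_2^2\le\Big(\frac54+\delta\Big)\mathcal B_{\mathbb P}\qquad\text{and}\qquad\min_{t\le T_n}\|f_t-f^*\|_2^2\ge(1-\delta)\mathcal B_{\mathbb P}.$$

Here $\mathcal B_{\mathbb P}$ is the Bayes risk for the training sample. The hold-out rule needs no eigenvalues and no estimate of $\sigma$ or $\kappa$.

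### 3.2 Some consequences

**Random initialization.** Starting at $f_0$ is equivalent to starting at zero with target $f^*-f_0$. The randomness can therefore be supplied by the algorithm. Write $N(\rho)=\sum_j\min\{1,\rho\lambda_j\}$.

**Corollary 1.** *Let $f_0\sim\mathrm{GP}(\kappa)$ be independent of the data, and let $f^*\in\mathcal H$ be arbitrary.*

*(a) For every kernel and design,*
$$\mathbb E\|f_{\tau_{\rm SU}}-f^*\|_n^2\le C\Big(\frac{\|f^*\|_{\mathcal H}^2}\rho+\frac{\sigma^2(N(\rho)+1)}n\Big).$$

*(b) In the setting of Theorem 3, with probability tending to one,*
$$\|f_\tau-f^*\|_2^2\le\Big(\frac54+\delta\Big)\min_{t\le T_n}\|f_t-f^*\|_2^2 .$$

The critical radius $\hat\varepsilon_n$ of [15] solves $\sigma^2N(\varepsilon^{-2})/n=\varepsilon^2/(4e^2)$. When $\hat\varepsilon_n\le1$, the choice $\rho=\hat\varepsilon_n^{-2}$ in part (a) gives risk $O(\hat\varepsilon_n^2+\sigma^2/n)$ uniformly over the unit ball. This is the rate of [15], which is minimax optimal for the kernel classes considered there.

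The default $\kappa=1$ requires no tuning. It gives $O(\sigma^2r/n)$ for kernels of rank $r$, and $O(\sigma^2\log(2+\rho)/n)$ for exponentially decaying eigenvalues.

**Polynomial eigendecay.** Let $\lambda_j\asymp j^{-2\nu}$ with $\nu>1/2$, and $s_j\asymp n\,j^{-2a-1}$. For every smoothness $a\ge\nu-1/2$, the Picard constant is bounded. Theorem 2(a) then gives the optimal rate $n^{-2a/(2a+1)}$, with no upper limit on $a$. By (7) below, the number of iterations is $O_P(n^{2\nu/(2a+1)})$, the order used by the oracle.

### 3.3 Comparison with other stopping rules

For truncated SVD, Blanchard, Hoffmann and Reiß [4] show that residual-based sequential rules cannot adapt below the level $\sigma^2/\sqrt n$ in the worst case. Smoothed discrepancy rules [2, 8] obtain faster rates over ranges of smoothness. Under the Picard condition, Theorem 2(a) has the remainder $\sigma^2/n$ of global minimization [12], for all spectra.

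Ohn et al. [13] analyze a first-increase rule on a ladder of models. Their benchmark is an approximate first local minimum of the risk, which is optimal when the risk is U-shaped. We make no assumption on the shape of the curve.

Bauer and Reiß [3] used average-case analysis to justify a different rule, quasi-optimality, that also fails in the worst case. Our proofs borrow the eigenvalue-wise comparison with ridge regression from [1], and ordered processes from [7, 12]. The main new ingredients are Lemmas 1 and 3.

## 4 Proofs

The lemmas are proved in the appendices. We write $\lesssim$ for inequality up to a universal constant, except in Section 4.3, where constants may depend on the fixed parameters.

### 4.1 Proof of Theorem 1

Let $(\psi_j)$ be an orthonormal basis of $\mathcal H$ that diagonalizes $\hat\Sigma=\frac1n\sum_ik(\cdot,x_i)\otimes k(\cdot,x_i)$. Its eigenvalues are the $\lambda_j$, padded with zeros. In distribution, $f^*=\sum_ja_j\psi_j$ with i.i.d. $a_j\sim N(0,\kappa^2)$. Put
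$$s_j=\rho\lambda_j,\qquad v_{tj}=(1+s_j)S_{tj},\qquad\beta_j=\frac{\kappa^2\|\psi_j\|^2_{L^2(Q)}}{1+s_j}.$$
The coefficients of $f_t-f^*$ in this basis are independent and centered, with variances
$$\kappa^2\Big[S_{tj}^2+\frac{(1-S_{tj})^2}{s_j}\Big]=\frac{\kappa^2}{1+s_j}\Big[1+\frac{(v_{tj}-1)^2}{s_j}\Big],\tag{4}$$
where $0/0=0$. The posterior variance of $a_j$ is $\kappa^2/(1+s_j)$. Hence $\mathcal B_Q=\sum_j\beta_j$, and
$$R_t=\mathcal B_Q+\sum_j\beta_j\frac{(v_{tj}-1)^2}{s_j},\qquad\rho(R_{t+1}-R_t)=\sum_j\beta_jv_{tj}\big(2-(2-\lambda_j)v_{tj}\big).\tag{5}$$
For $t\ge\rho$ we have $v_{tj}\le(1+s_j)e^{-s_j}\le1$, so the increments are non-negative.

For earlier times, one multiple of the increment controls the excess risk at all eigenvalues simultaneously.

**Lemma 1.** *Let $\lambda\in[0,1]$, $s=\rho\lambda$, $t\le\lceil\rho\rceil$ and $v=(1+s)(1-\lambda)^t$. Then*
$$\frac{(v-1)^2}s+\frac{(\rho-t)_+}{4\rho}\,v\big(2-(2-\lambda)v\big)\le\frac14+\frac{16}\rho .$$
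*If $v\le1$, then also $(v-1)^2/s\le\frac14+\frac5\rho$.*

Multiplying by $\beta_j$ and summing proves (2). ∎

### 4.2 Proof of Theorem 2

We use the following standard fact about ordered processes [7, 12].

**Lemma 2.** *Let $\zeta_j$ be independent and centered, with $\mathbb E\zeta_j^4\le60$. Let $(a_t)$ be a coordinatewise non-decreasing, or coordinatewise non-increasing, sequence of non-negative vectors. Then for $r,\delta>0$,*
$$\mathbb E\sup_{t:\|a_t\|\le r}|\langle a_t,\zeta\rangle|\lesssim r,\qquad\mathbb E\sup_t\big(|\langle a_t,\zeta\rangle|-\delta\|a_t\|^2\big)_+\lesssim1/\delta .$$

The main difficulty is that a few unusually small $Y_j$ can make $U_t$ rise while the bias is still large. With an arbitrary spectrum, this event need not be exponentially unlikely. The next lemma shows that its probability offsets its cost.

Fix $T>0$ and put $\ell_j=T\lambda_j$. Let $I$ be an initial segment of indices with $\ell_j\ge1$ on $I$ and $\ell_j\le1$ off $I$. Define
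$$D_t=\sum_{j\in I}\ell_jS_{tj},\qquad F_t=\sum_{j\in I}\ell_jS_{tj}^2Y_j^2,\qquad X_t=\sum_{j\in I}S_{tj}^2Y_j^2\le F_t,$$
and, for $j\in I$,
$$\gamma_j^2=\frac{\mathbb EY_j^2}{\ell_j},\qquad\Gamma_j=\frac{\gamma_j}{\min_{i\le j}\gamma_i},\qquad\Delta=\sum_{j\in I}\gamma_j^{-2}.$$
Let $X^*(D_\circ)=\sup\{X_t:F_t\le4D_t,\ D_t>D_\circ\}$, with $\sup\emptyset=0$. This variable vanishes if $I$ is empty.

**Lemma 3.** *Let the $Y_j$ be independent Gaussian variables, and let $I$ be non-empty. Then*

*(a) $\mathbb EX^*(0)\lesssim\Delta+\sum_I\Gamma_j$;*

*(b) for $D_\circ\ge\max\{\Delta,1\}$,*
$$\mathbb EX^*(D_\circ)\lesssim\Delta e^{-D_\circ/(400\Delta)}+\Big(\sum_I\Gamma_j^2\Big)^{1/2}\log(2+T).$$

#### 4.2.1 A general bound

Suppose only that the $\theta_j$ are independent and Gaussian. We claim that for every integer $u\ge1$ with $T\le2u$,
$$\mathbb E\mathcal L_\tau\lesssim\mathbb E\mathcal L_u+\sum_{j\notin I}s_j+\Delta+\sum_{j\in I}\Gamma_j+1.\tag{6}$$
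Write $B_t=\sum_jS_{tj}^2\theta_j^2$ and $V_t=\sum_j(1-S_{tj})^2$, so that $\mathbb E\mathcal L_t=\mathbb EB_t+V_t$.

*The case $\tau\ge u$.* For a quantity $c_*$ not depending on $t$,
$$U_t=c_*+B_t+V_t+2\sum_jS_{tj}^2\theta_j\xi_j-\sum_j(1-S_{tj}^2)(\xi_j^2-1).$$
Also $\mathcal L_t\le2B_t+2\sum_j(1-S_{tj})^2\xi_j^2$. Condition on $\theta$, absorb its signs into $\xi$, and apply Lemma 2 to these three sums. We obtain $Z\ge0$ with $\mathbb EZ\lesssim1$ such that, for all $t$,
$$|U_t-c_*-B_t-V_t|\le\tfrac12(B_t+V_t)+Z,\qquad\mathcal L_t\le4(B_t+V_t)+Z .$$
Since $U_\tau\le U_u$, it follows that
$$B_\tau+V_\tau\le3(B_u+V_u)+4Z\qquad\text{on }\{\tau\ge u\}.\tag{7}$$
This case therefore contributes $O(\mathbb E\mathcal L_u+1)$. The argument also covers $u=0$, and it covers $\tau=\infty$ by passing to the limit.

*The case $\tau<u$.* By (1),
$$0\le T(U_{\tau+1}-U_\tau)\le2D_\tau-F_\tau+W,$$
where $W$ is the positive part of
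$$\max_{t<u}\sum_{j\notin I}\ell_j\Big[S_{tj}(2-S_{tj}-S_{t+1,j})+(2-\lambda_j)S_{tj}^2(1-Y_j^2)\Big].$$
Since $1-S_{uj}\ge\frac12\min\{1,u\lambda_j\}$, we have $\ell_j\le4(1-S_{uj})$ off $I$. The first terms thus sum to at most $8V_u$.

For the second terms, each $Y_j^2$ stochastically dominates a $\chi^2_1$ variable. By coupling and Lemma 2, their contribution has mean $O(\sqrt{V_u})$. Hence $\mathbb EW\lesssim V_u+1$.

If $F_\tau>4D_\tau$, then $X_\tau\le F_\tau\le2W$. Otherwise $X_\tau\le X^*(0)$. Finally,
$$\mathcal L_\tau\le2X_\tau+2\sum_{j\in I}\xi_j^2+2\sum_{j\notin I}\big[\theta_j^2+(1-S_{uj})^2\xi_j^2\big].$$
Lemma 3(a) and the bound $|I|\le\sum_I\Gamma_j$ now give (6).

#### 4.2.2 Proof of part (a)

The comparison with $u=0$ follows from (7), so fix $u\ge1$. Let $J$ be the last index with $s_J\ge1$, and take
$$T=\min\{2u,1/\lambda_J\},\qquad I=\{j\le J:T\lambda_j\ge1\}.$$
If there is no such index, take $T=1$ and $I=\emptyset$.

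For $j\notin I$, either $s_j<1$ or $\lambda_j<1/(2u)$. The contribution $s_jS_{uj}^2+(1-S_{uj})^2$ of this index to $\mathbb E\mathcal L_u$ is at least $s_j/(1+s_j)$ in the first case and $s_j/4$ in the second. Thus $\sum_{j\notin I}s_j\le4\,\mathbb E\mathcal L_u$.

For $j\in I$, the Picard condition gives
$$\gamma_j^2\ge\frac{s_j}{T\lambda_j}\ge\frac{s_J}{LT\lambda_J}\ge\frac1L .$$
Let $i<j$. If $s_j\ge1$, then $\gamma_j^2\le2s_j/\ell_j\le2L\gamma_i^2$. If $s_j<1$, then $\gamma_j^2\le2\le2L\gamma_i^2$. Hence $\Delta+\sum_I\Gamma_j\lesssim L|I|$.

On $I$ we have $1-S_{uj}\ge1/4$, so $|I|\le16V_u$. Substituting in (6) and minimizing over $u$ proves part (a).

#### 4.2.3 Proof of part (b)

Write $Y_j^2=(1+s_j)z_j^2$ with i.i.d. standard normal $z_j$. Put
$$b_j=\frac{s_j}{1+s_j},\qquad d=\sum_jb_j=\frac{n\mathcal B_{\mathbb P_n}}{\sigma^2},\qquad G=\sum_jb_jz_j^2 .$$
The posterior mean of $\theta_j$ is $b_jY_j$, and its posterior variance is $b_j$. Since $\tau$ is a function of $Y$, we have $\mathbb E\mathcal L_\tau=d+\mathbb E\mathcal E_\tau$, where
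$$\mathcal E_t=\sum_je_{tj}z_j^2,\qquad e_{tj}=\frac{(v_{tj}-1)^2}{1+s_j}.$$
Take $u=\lceil\rho\rceil$, $T=\rho$ and $I=\{j:s_j\ge1\}$. Then $|I|$, $\Delta$ and $\sum_{j\notin I}s_j$ are each at most $2d$, and $\Gamma_j\le\sqrt2$. Let $h_t$ be the vector with entries $s_jS_{tj}=b_jv_{tj}$, and fix $M\ge2$. There are three cases.

*Case 1: $\tau\ge u$.* For $t\ge u$ we have $v_{tj}\le1$, which implies $(S_{uj}-S_{tj})^2\le e_{tj}-e_{uj}\le1$. Set $g_t=\sum_j(e_{tj}-e_{uj})$.

The difference $U_t-\mathcal E_t-2\sum_jS_{tj}(z_j^2-1)$ does not depend on $t$. Using $U_\tau\le U_u$ and Lemma 2, we obtain
$$\tfrac12g_\tau-Z\le\mathcal E_\tau-\mathcal E_u\le2\sum_j(S_{uj}-S_{\tau j})(z_j^2-1)\le\tfrac14g_\tau+Z,$$
with $Z\ge0$ and $\mathbb EZ\lesssim1$. Hence $g_\tau\le8Z$, and Lemma 1 gives $\mathcal E_\tau\le(\frac14+\frac5\rho)G+3Z$.

*Case 2: $\tau<u$ and $\|h_\tau\|^2\le M^8d$.* By (1), the stopping condition reads
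$$\sum_jb_jv_{\tau j}\big(2-(2-\lambda_j)v_{\tau j}z_j^2\big)\ge0.\tag{8}$$
Multiply Lemma 1 by $b_jz_j^2$, sum over $j$, and use (8). This gives
$$\mathcal E_\tau\le\Big(\frac14+\frac{16}\rho\Big)G+\frac12\Big|\sum_jh_{\tau j}(z_j^2-1)\Big|.$$
By Lemma 2, the last term contributes $O(M^4\sqrt d)$ in expectation.

*Case 3: $\tau<u$ and $\|h_\tau\|^2>M^8d$.* Call this event $\mathcal A$. By (8), both $\sum_jh_{\tau j}^2z_j^2$ and $F_\tau$ are at most $2D_\tau+4d$. Also $D_\tau\le\sqrt{2d}\,\|h_\tau\|$.

For a fixed vector $h$, the Laplace transform gives
$$\Pr\Big(\sum_jh_j^2z_j^2\le x\Big)\le\sqrt e\prod_j(1+h_j^2/x)^{-1/2}\le\frac{\sqrt{ex}}{\|h\|}.$$
Group the times $t<u$ according to the dyadic interval $(A/2,A]$ that contains $\|h_t\|^2$. The vectors $h_t$ decrease, so we may apply this bound at the last time of each group. A group with $A\ge d$ then contains $\tau$ with probability $O((d/A)^{1/4})$. Summing over $A>M^8d$ gives $\Pr(\mathcal A)\lesssim M^{-2}$.

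For $t\le u$ we have $\mathcal E_t\le X_t+6G$. Indeed, if $v_{tj}\le1$, then $e_{tj}\le6b_j$ by Lemma 1. If $v_{tj}>1$, then $e_{tj}z_j^2\le S_{tj}^2Y_j^2$, and off $I$ also $e_{tj}\le b_js_j\le b_j$.

If $D_\tau\le Md$, then $X_\tau\le4Md$. Otherwise $F_\tau\le4D_\tau$, so $X_\tau\le X^*(Md)$. Lemma 3(b), the bound $\mathbb EG^2\le3d^2$ and Cauchy–Schwarz yield
$$\mathbb E[\mathcal E_\tau1_{\mathcal A}]\lesssim d/M+\sqrt d\,\log(2+\rho).$$

Since $\mathbb EG=d\le\rho$, the three cases together give
$$\mathbb E\mathcal E_\tau\le\frac d4+C\Big(1+\frac dM+\sqrt d\,\big(M^4+\log(2+\rho)\big)\Big).$$
Choose $M$ of order $1/\delta$ and apply Young's inequality to the last term. ∎

### 4.3 Proof of Theorem 3

Let $R_t,\mathcal B$ be the quantities of Section 4.1 for $Q=\mathbb P$. A prime denotes the corresponding quantity for the empirical measure of the validation design. Let $w'$ be the validation noise. Fix $\delta\le1/4$. We first take a large integer $t_0$ and then let $n\to\infty$.

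*Step 1: early times.* Let $\mathcal T$ be the integral operator of $k$ on $L^2(\mathbb P)$. For fixed $t$, the law of large numbers and induction give $f_t\to f^*-(I-\mathcal T)^tf^*$ in $\mathcal H$, in probability. Thus $C_t-\sigma^2$ and $\|f_t-f^*\|_2^2$ both converge to $\|(I-\mathcal T)^tf^*\|_2^2$, which is almost surely strictly decreasing in $t$. With probability tending to one, $\tau\ge t_0$ and no earlier iterate has smaller error than $f_{t_0}$.

*Step 2: the design.* Let $\Sigma=\mathbb E\hat\Sigma$ and $\eta=C\log n/n$, with $C$ large. The operator Bernstein inequality (see, e.g., [17]) shows that with probability $1-O(1/n)$,
$$\tfrac12(\Sigma+\eta)\preceq\hat\Sigma+\eta\preceq2(\Sigma+\eta),$$
and likewise for the validation operator $\hat\Sigma'$. We work on this event.

Let $t_1=\lfloor cn/\log n\rfloor$ with $c$ small. By the min-max principle, for $t_0\le t\le t_1$ there are at least $m(t)$ indices with $\lambda_j\asymp1/t$ and $\lambda_j\ge6\eta$. For these indices $S_{tj}\asymp1$, and $\|\psi_j\|^2\ge\lambda_j/8$ in both the population and validation norms. With $A_t=\sum_j\beta_j'v_{tj}^2$, it follows that for $t_0\le t\le t_1$,
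$$R_t,R_t'\gtrsim\frac{m(t)}t,\qquad A_t\gtrsim\frac{\rho\,m(t)}{t^2},\qquad\mathcal B,\mathcal B'\gtrsim\frac{m(t_1)}n\gg\frac{\log^5n}n.\tag{9}$$

For $t\le T_n$, the variances (4) are $O(\log n)$, and $\sum_j\psi_j(x)^2\le1$. Given the training design, $R_t'$ is therefore an average of i.i.d. variables in $[0,C\log n]$ with mean $R_t$. The same holds for $\mathcal B'$ and $\mathcal B$. Bernstein's inequality, a union bound and (9) show that with probability tending to one,
$$|R_t'-R_t|\le\delta R_t\quad\text{for all }t\le T_n,\qquad|\mathcal B'-\mathcal B|\le\delta\mathcal B.\tag{10}$$

*Step 3: Gaussian fluctuations.* Condition on both designs. Let $g,h$ be centered and jointly Gaussian, with covariance operators of norms $\omega_g,\omega_h$. The Hanson–Wright inequality [16] gives, with probability at least $1-2t^{-2}$,
$$|\langle g,h\rangle-\mathbb E\langle g,h\rangle|\lesssim\sqrt{\omega_h\,\mathbb E\|g\|^2\log t}+\sqrt{\omega_g\omega_h}\,\log t.\tag{11}$$
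By Step 2, $\Sigma$ and $\hat\Sigma'$ are dominated by $4(\hat\Sigma+\eta)$. A function with independent coefficients of variances $\varsigma_j$ in the basis $(\psi_j)$ thus has $\omega\le4\sup_j(\lambda_j+\eta)\varsigma_j$, in either norm.

For the error $r_t=f_t-f^*$, equation (4) gives $\omega\lesssim1/t+\log^2n/n$ when $t\le T_n$, and $\omega\lesssim\log t/t$ when $t\le\rho+1$. Apply (11) to the pairs $(r_t,r_t)$ and $(r_t,r_t-2w')$. By (9), and since $R_t\ge\mathcal B$ and $R_t'\ge\mathcal B'$, we obtain for $t_0\le t\le T_n$
$$\big|\|r_t\|_2^2-R_t\big|\le\delta R_t,\qquad\big|C_t-\|w'\|'^2-R_t'\big|\le\delta R_t'.\tag{12}$$

Next let $t_0\le t\le\rho$. We have $C_{t+1}-C_t=\langle g,h\rangle'$, with $g=f_{t+1}-f_t$ and $h=r_t+r_{t+1}-2w'$. The coefficients of $g$ have variances $\kappa^2\lambda_j(1+s_j)S_{tj}^2/\rho$. Hence $\omega_g\lesssim\log t/t^3$, while $\omega_h\lesssim\log t/t$. Splitting the sum at $\lambda_j=5\log t/t$ gives
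$$\mathbb E\|g\|'^2=\frac1\rho\sum_j\beta_j'\lambda_jv_{tj}^2\lesssim\frac{A_t\log t}{\rho t}+t^{-10}.$$
With $\chi_t=\rho\log^3t/t^2$, inequality (11) yields
$$\rho\,\big|(C_{t+1}-C_t)-(R_{t+1}'-R_t')\big|\le C\big(\sqrt{A_t\chi_t}+\chi_t\big)\le\delta(A_t+\mathcal B').\tag{13}$$
The last step uses (9). For $t\le t_1$ we have $\chi_t/A_t\lesssim\log^3t/m(t)$, and for $t>t_1$ we have $\chi_t\lesssim\log^5n/n\ll\mathcal B'$.

The total failure probability in (12) and (13) is $O(1/t_0)$.

*Step 4: conclusion.* Let $u=\lceil\rho\rceil$, which is below $T_n$ for large $n$. If $t_0\le\tau<u$, then (5) and (13) give
$$\tfrac12A_\tau-2\mathcal B'\le\rho(R_\tau'-R_{\tau+1}')\le\delta(A_\tau+\mathcal B').$$
Thus $A_\tau\le9\mathcal B'$, and the middle term is at most $10\delta\mathcal B'$. Theorem 1, applied to the validation design, gives $R_\tau'\le(\frac54+\frac{16}\rho+3\delta)\mathcal B'$.

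If $\tau\ge u$, then $C_\tau\le C_u$. By (12) and Theorem 1, $R_\tau'\le\frac{1+\delta}{1-\delta}(\frac54+\frac{16}\rho)\mathcal B'$.

In either case, (10) and (12) give $\|r_\tau\|_2^2\le(\frac54+O(\delta))\mathcal B$. The lower bound follows from Step 1, (12) and $R_t\ge\mathcal B$. Letting $n\to\infty$, then $t_0\to\infty$, and rescaling $\delta$ completes the proof. ∎

### 4.4 Proof of Corollary 1

For part (a), the target $f^*-f_0$ has independent coordinates $\theta_j\sim N(m_j,\rho\lambda_j)$, where $\sum_jm_j^2/\lambda_j\le H:=n\|f^*\|_{\mathcal H}^2/\sigma^2$. Apply (6) with $T=\rho$, $u=\lceil\rho\rceil$ and $I=\{j:\rho\lambda_j\ge1\}$.

On $I$ we have $1\le\gamma_j^2\le2+m_j^2/(\rho\lambda_j)$, and so $\Gamma_j\le\gamma_j^2$. Off $I$ we have $s_j\le\rho\lambda_j+m_j^2/(\rho\lambda_j)$. Finally, $S_{uj}^2\le\min\{1,1/(\rho\lambda_j)\}$ and $V_u\le2N(\rho)$. Every term in (6) is therefore $O(H/\rho+N(\rho)+1)$.

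For part (b), the Cameron–Martin theorem shows that the law of $f^*-f_0$ has a density with respect to $\mathrm{GP}(\kappa)$. This density does not depend on $n$, so the exceptional events of Theorem 3 still have vanishing probability. ∎

### 4.5 Proof of Proposition 1

Fix $\gamma<a<(1+\gamma)/2$ and let $\lambda\to0$. Take $\lambda_1=1/2$, $\lambda_2=\lambda/2$, $s_1=\lambda^{-a}$ and $s_2=\lambda^{\gamma-a}$. Then $s_2\to\infty$, $\lambda s_1s_2\to0$ and $\inf_t\mathbb E\mathcal L_t\le2$.

With probability tending to one, $Y_j^2\le2s_j$ for $j=1,2$. Choose $t$ with $2^{-t}s_1\in(\frac18,\frac14]$. By (1),
$$U_{t+1}-U_t\ge\frac1{16s_1}-2\lambda s_2>0 .$$
Hence $\tau=O(\log(1/\lambda))$ and $S_{\tau2}\to1$, so $\mathcal L_\tau\ge s_2/2$ with probability tending to one. ∎

## 5 Discussion

For Picard signals, the first increase of SURE gives an oracle inequality of the same order as a search over the whole path, for every spectrum. Under a Gaussian process prior, both the SURE and hold-out rules lose asymptotically at most a quarter of the Bayes risk, under the conditions of Theorems 2 and 3.

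Several restrictions remain. We assume Gaussian noise and a constant step size, and we do not claim that $5/4$ is the best constant. The SURE results concern in-sample error, and the rule needs $\sigma$ and the traces of $(I-K)^t$. The critical rate in Corollary 1(a) requires a suitable initialization scale. For the hold-out rule we treat only the prior matched to the kernel, and an analog of Theorem 2(a) with random design is left open.

## A Proof of Lemma 1

We may assume $\lambda>0$. Put $a=t/\rho$ and $c=(1-a)_+/2$. We have $v\le(1+s)e^{-as}$, and the derivative of this bound in $s$ is at most $(1-a)_+$. Hence
$$v-1\le2cs.\tag{14}$$

Suppose that $v\le1$, so that $t\ge1$. Let
$$p=1-(1+t\lambda)(1-\lambda)^t=\int_0^\lambda t(t+1)x(1-x)^{t-1}\,dx .$$
By Cauchy–Schwarz and the beta integral,
$$p^2\le\lambda\,\frac{t(t+1)^2}{4t^2-1}\le\lambda\,\frac{t+5}4 .$$
Since $t\le\rho+1$, we have $1-v\le p+\lambda$, and so $(1-v)^2\le p^2+3\lambda$. Therefore
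$$\frac{(1-v)^2}s\le\frac{\min\{a,1\}}4+\frac5\rho,\tag{15}$$
which is the second claim.

The left side of the first claim equals $(1-\lambda)\Phi_1+\lambda\Phi_2$, where
$$\Phi_1=\frac{(v-1)^2}s+cv(1-v),\qquad\Phi_2=\frac{(v-1)^2}s+\frac c2\big(1-(v-1)^2\big).$$
If $v\le1$, both are at most $\frac14+\frac5\rho$ by (15).

If $v>1$, then (14) gives $\Phi_1\le c(v-1)(2-v)\le\frac18$. When $v-1\ge4$, it also gives $(v-1)^2/s\le c(v-1)^2/2$, so $\Phi_2\le\frac14$. When $v-1<4$, we have $\lambda\Phi_2\le\frac{16}\rho+\frac\lambda4$. ∎

## B Proof of Lemma 2

If $0\le a\le b$ coordinatewise, then $\|b-a\|^2\le\|b\|^2-\|a\|^2$. Hence $\mathbb E\langle b-a,\zeta\rangle^4\lesssim(\|b\|^2-\|a\|^2)^2$.

Chain along dyadic partitions of the parameter $\|a_t\|^2\in[0,r^2]$. Level $i$ has $O(2^i)$ links of $L^4$ norm $O(r2^{-i/2})$, so their maximum has $L^4$ norm $O(r2^{-i/4})$. Summing, $M_r=\sup_{\|a_t\|\le r}|\langle a_t,\zeta\rangle|$ satisfies $\mathbb EM_r^4\lesssim r^4$. This proves the first claim.

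With $r_i=2^i/\delta$, the second expectation is at most
$$\mathbb EM_{r_0}+\sum_{i\ge1}\frac{\mathbb EM_{r_i}^4}{(\delta r_{i-1}^2)^3}\lesssim\frac1\delta .\qquad∎$$

## C Proof of Lemma 3

Times with $D_t\le\Delta$ contribute at most $4\Delta$. Group the remaining times into levels $\{t:D/2<D_t\le D\}$, where $D\ge\Delta$ is an integer power of two. The *cost* of a level is the expected maximum of $X_t1\{F_t\le4D_t\}$ over its times. It suffices to sum the costs.

**One level.** Let $t'\le t''$ be the first and last times of the level, and write $S_j=S_{t''j}$. Let
$$\mathcal J=\{j\in I:(1-\lambda_j)^{t''-t'}\ge1/4\},$$
which is a final segment of $I$. The other indices contribute at most $D/4$ to $D_{t''}$, so $\sum_{\mathcal J}\ell_jS_j\ge D/4$. For $j\in\mathcal J$, put
$$Z_j=\frac{\ell_jS_j^2Y_j^2}D,\qquad q_j=(\mathbb EZ_j)^{1/2}=\frac{\ell_jS_j\gamma_j}{\sqrt D}.$$
Then $\sum_{\mathcal J}q_j/\gamma_j\ge\sqrt D/4$. Define
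$$\mathcal Q=\sum_{\mathcal J}\min\{q_j^2,1\},\qquad\Pi=\prod_{\mathcal J}(1+q_j^2)^{-1/2}\le e^{-\mathcal Q/3}.$$

If $F_t\le4D_t$ at some time in the level, then the event $E=\{\sum_{\mathcal J}Z_j\le4\}$ occurs. Every Gaussian variable $g$ satisfies $\mathbb Ee^{-g^2/2}\le(1+\mathbb Eg^2)^{-1/2}$. Hence
$$\Pr(E)\le e^2\Pi,\qquad\mathbb E[Z_j1_E]\lesssim\min\{q_j^2,1\}\,\Pi.\tag{16}$$
For the second bound, use $Z_j\le4$ on $E$ when $q_j>1$. When $q_j\le1$, drop $Z_j$ from the sum defining $E$ and use independence.

*First alternative: $\sum_{q_j\le1}q_j/\gamma_j\ge\sqrt D/8$.* Cauchy–Schwarz gives $\mathcal Q\ge D/(64\Delta)$. Since $X_t\le4D$ at the relevant times, the cost is $O(De^{-D/(192\Delta)})$. Over all levels $D\ge D_\circ$, these bounds sum to $O(\Delta e^{-D_\circ/(400\Delta)})$.

*Second alternative: $\sum_{q_j>1}q_j/\gamma_j\ge\sqrt D/8$.* This sum has at most $\mathcal Q$ terms. So some $i\in\mathcal J$ has $q_i>1$ and $q_i/\gamma_i\ge\sqrt D/(8\mathcal Q)$. Consequently,
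$$\ell_i\ge\ell_iS_i\ge\frac D{8\mathcal Q},\qquad\Pi\le\frac{e^{-(\mathcal Q-1)/3}}{q_i}\lesssim\frac{\mathcal Qe^{-\mathcal Q/3}}{\gamma_i\sqrt D}.$$
At a relevant time, the indices $j<i$ contribute at most $F_t/\ell_i\le32\mathcal Q$ to $X_t$. Each index $j\ge i$ lies in $\mathcal J$ and contributes at most $16DZ_j/\ell_j$. This vanishes if $q_j=0$, and otherwise $D/\ell_j=\sqrt D\,S_j\gamma_j/q_j$.

Now use (16), together with $\gamma_i^{-1}\le\sqrt\Delta$ and $\gamma_j/\gamma_i\le\Gamma_j$ for $j\ge i$. The cost is at most a constant times
$$\sqrt{\Delta/D}+\mathcal Qe^{-\mathcal Q/3}\sum_{j\in\mathcal J}\Gamma_jS_j\min\{q_j,q_j^{-1}\}.\tag{17}$$

**Summing over levels.** The first terms in (17) sum to $O(1)$, which is absorbed because $\Gamma_j\ge1$.

For part (a), fix $j$ and group the levels according to whether $2^{-m-1}<S_j\le2^{-m}$, for $m\ge0$. Within a group, $q_j$ is proportional to $D^{-1/2}$ up to a factor of two. The values $\min\{q_j,q_j^{-1}\}$ in the group therefore sum to $O(1)$. Summing over $m$, the total of $S_j\min\{q_j,q_j^{-1}\}$ over all levels is $O(1)$. The second terms in (17) thus sum to $O(\sum_I\Gamma_j)$.

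For part (b), Cauchy–Schwarz bounds the second term in (17) by $\mathcal Q^{3/2}e^{-\mathcal Q/3}(\sum_I\Gamma_j^2)^{1/2}$. Since $D_t\le T$, there are $O(\log(2+T))$ levels above $D_\circ\ge1$. ∎

## References

1. A. Ali, J. Z. Kolter and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. *AISTATS*, 2019.
2. Y. Averyanov and A. Celisse. Early stopping and polynomial smoothing in regression with reproducing kernels. arXiv:2007.06827.
3. F. Bauer and M. Reiß. Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems*, 2008.
4. G. Blanchard, M. Hoffmann and M. Reiß. Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Statist.*, 2018.
5. G. Blanchard, M. Hoffmann and M. Reiß. Optimal adaptation for early stopping in statistical inverse problems. *SIAM/ASA J. Uncertain. Quantif.*, 2018.
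6. P. Bühlmann and B. Yu. Boosting with the $L_2$ loss: regression and classification. *JASA*, 2003.
7. Y. Cao and Y. Golubev. On oracle inequalities related to smoothing splines. *Math. Methods Statist.*, 2006.
8. A. Celisse and M. Wahl. Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. *JMLR*, 2021.
9. P. C. Hansen. The discrete Picard condition for discrete ill-posed problems. *BIT*, 1990.
10. R. Heckel and F. F. Yilmaz. Early stopping in deep networks: double descent and how to eliminate it. arXiv:2007.10099.
11. L. Hucker and M. Reiß. Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001.
12. A. Kneip. Ordered linear smoothers. *Ann. Statist.*, 1994.
13. I. Ohn, S. Fan, J. Jun and L. Lin. Early-stopped aggregation: adaptive inference with computational efficiency. arXiv:2604.14404.
14. L. Prechelt. Early stopping, but when? In *Neural Networks: Tricks of the Trade*, 1998.
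15. G. Raskutti, M. J. Wainwright and B. Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. *JMLR*, 2014; arXiv:1306.3574.
16. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
17. A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.
18. W. T. Stephenson, Z. Frangella, M. Udell and T. Broderick. Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. arXiv:2107.09194.
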